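# A Square-Root Law for Regularization and Inference with Label Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A label constraint couples the $N$ variables of a structured output, and existing generalization bounds stop improving with $N$ when the coupling is strong. We determine what this dependence costs, for arbitrary constraints, when each variable has a noisy local observation. In a well-specified model, constrained inference can inflate the estimation error by a factor of $\sqrt N$ and, up to logarithms, by no more. Regularization with the constraint removes this factor, and about $\sqrt N$ unlabeled examples per labeled example are necessary and sufficient. In the worst case, one labeled structure is therefore worth $O(1)$ labeled variables to on-training inference, $\sqrt N$ to post-training inference, and $N$ to regularization combined with inference. We also prove an agnostic bound that needs no model of the labels or of the observation noise, no mixing condition, and no stability of inference.

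## 1 Introduction

Many structured predictors consist of a local classifier and a set of rules that its outputs must jointly obey. A tagger, for instance, scores each word separately, while the rules require the tags to form well-nested spans. The rules can be used as a training penalty on unlabeled data (Ganchev et al., 2010; Xu et al., 2018) or imposed during inference (Roth & Yih, 2004; Chang et al., 2012).

Wang et al. (2023) compared these two uses for multiclass classification. They left structured prediction open and identified the obstacle: a useful constraint makes the output variables dependent, and dependence may harm generalization. An example with $N$ independent variables provides $N$ observations, while a fully dependent one might provide only one. Bounds that improve with $N$, such as those of London et al. (2016), assume weak dependence and stable inference. A hard constraint can violate both assumptions.

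We resolve this question under a condition on the inputs: each variable emits a noisy token, independently given the labels. The constraint is unrestricted. For a well-specified class of $K$ local classifiers, labeled data amounting to $m_L$ structures, and $m$ unlabeled structures, the worst-case excess squared risks are as follows (all capped at one).

| Method | Excess risk |
|---|---|
| On-training constrained inference | $\Omega(1/m_L)$ |
| Post-training constrained inference | $\tilde\Theta\left(\dfrac{\log K}{m_L\sqrt N}\right)$ |
| Regularization with constrained inference | $\tilde\Theta\left(\dfrac{\log K}{m_LN}+\dfrac{\log K}{(m_L+m)\sqrt N}\right)$ |

The contributions are:

1. We prove a reverse tensorization inequality for mixtures of product distributions (Theorem 3.3). It bounds the excess risk of a constrained model by its local error and its excess violation (Theorem 3.4).
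2. We derive the rates in the table and show that no learner improves on the last one (Theorems 4.1, 5.1 and 5.2, and Proposition 4.2).
3. We remove the specification assumption (Theorem 5.3). Under arbitrary label dependence, about $1+\log K/\sqrt N$ examples are necessary and sufficient to compete with $K$ constrained models at a fixed small excess risk.

The appendix contains the proofs.

## 2 Preliminaries

The output space is $\mathcal Y=\mathcal A^N$, where $|\mathcal A|=k$. An instance $x=(w,z)$ consists of a context $w$ from a countable set and tokens $z\in\mathcal Z^N$. The set $\mathcal Z$ is finite, and no bound depends on its size. We write $z_{-i}$ for the tokens other than $z_i$.

**Model.** The scoring class $\mathcal F$ consists of $K\ge2$ functions $f:\mathcal Z\times\mathcal A\to\mathbb R$. Each gives a local classifier $p_f(a|z)\propto e^{f(z,a)}$ and a base model $\mathbb P_f(y|x)=\prod_ip_f(y_i|z_i)$.

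**Label constraint.** A constraint assigns a nonempty set $C(w)\subseteq\mathcal Y$ to each context. Put $v_C(w,y)=\mathbb 1\{y\notin C(w)\}$ and fix $\mu\in[0,\infty]$, with $\infty\cdot0=0$. The Constrained Conditional Model (CCM) of $f$ is the distribution proportional to $\mathbb P_f(y|x)e^{-\mu v_C(w,y)}$. Its $N$ marginals form the predictor $g_f(x)$.

**Violation.** Define
$$v(x,f)=-\log\sum_y\mathbb P_f(y|x)e^{-\mu v_C(w,y)},\qquad V(f)=\mathbb E\,v(x,f).$$
For $\mu=\infty$, this is the semantic loss of Xu et al. (2018), which Wang et al. call the cross-entropy violation.

**Loss function.** A predictor $g$ returns a distribution $g_i(x)$ on $\mathcal A$ for each $i$. With $e_a$ the point mass at $a$, its squared and Hamming risks are
$$R(g)=\frac1{2N}\sum_i\mathbb E\|g_i(x)-e_{y_i}\|_2^2,\qquad R_H(g)=\frac1N\sum_i\mathbb E[1-g_i(x)(y_i)].$$

**Assumption 2.1 (Local evidence).** For constants $\alpha,\gamma\in(0,1]$:

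(a) Given $(w,y)$, the tokens are independent and $z_i\sim Q_{y_i}$, for unknown distributions $(Q_a)_{a\in\mathcal A}$.

(b) $Q_a\ge\alpha Q_{a'}$ pointwise for all $a,a'$.

(c) Some $f_0\in\mathcal F$ is a weak classifier: its confusion rows $M_a=\mathbb E_{z\sim Q_a}p_{f_0}(\cdot|z)$ satisfy $\|\sum_at_aM_a\|_1\ge\gamma\|t\|_1$ whenever $\sum_at_a=0$.

Part (a) is the observation model of a hidden Markov model, without the Markov assumption on the labels. Part (b) says that no single token is conclusive. For two labels, (c) says that some classifier is correlated with the label. The law of $(w,y)$ is arbitrary. We write $\lesssim$ for inequality up to a factor depending only on $k,\alpha,\gamma$.

Until Section 5.3 we also assume that one CCM is correct.

**Assumption 2.2 (Well-specified class).** Every $f\in\mathcal F$ satisfies $p_f(a|z)\ge\alpha p_f(a'|z)$. There is a full-support distribution $\nu$ such that $Q_{f,a}(z):=k\nu(z)p_f(a|z)$ is a distribution for every $f$ and $a$. The data satisfy $Q_a=Q_{f^*,a}$ for some $f^*\in\mathcal F$, and $\mathbb P(y|w)\propto e^{-\mu v_C(w,y)}$.

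The condition on $\nu$ says that each classifier predicts all labels equally often on average. The learner need not know $\nu$. A finite $\mu$ describes a noisy constraint.

**Data.** The labeled set $S_L$ contains $n\ge1$ independent tokens from each $Q_a$. If $m_L$ labeled structures each use every label on a constant fraction of positions, they supply $n\asymp m_LN$ such tokens. The unlabeled set contains independent instances $x^1,\dots,x^m$. Put
$$u=(m+1)N,\qquad \ell=\lceil4\log(n+u)\rceil,\qquad\Lambda=\ell^{5/2}.$$
Thus $u$ counts the unlabeled tokens, including those of the test instance.

## 3 Regularization with Constraints

### 3.1 Semi-supervised Regularization

**Definition 3.1 (ERVM).** For $0\le t\le m$, let
$$\mathcal L_t(f)=-\sum_{(z,a)\in S_L}\log p_f(a|z)+\sum_{j\le t}v(x^j,f),$$
and let $\hat f_t$ be any minimizer over $\mathcal F$. Then $\hat f_0$ is the ordinary ERM, and $\hat f_m$ is the cross-entropy form of the empirical risk and violation minimizer (ERVM) of Wang et al.

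Let $P_f^w$ be the law of $z$ given $w$ when $f$ generates the data.

**Proposition 3.2 (Violation as likelihood).** Up to a term free of $f$, $\mathcal L_t(f)$ is the negative log-likelihood of $(S_L,x^1,\dots,x^t)$. The CCM of $f$ is the posterior of $y$ under $f$, and
$$V(f)-V(f^*)=\mathbb E_w\,\mathrm{KL}(P_{f^*}^w\|P_f^w).$$

### 3.2 Deviation from the Optimal Risk

The violation measures how well a model fits the joint law of the tokens. Inference depends on how well it predicts one token from all the others. The next result relates the two.

**Theorem 3.3 (Reverse tensorization).** Let $P,P'$ be finite mixtures of product distributions on $\mathcal Z^N$. Suppose any two factors $p,p'$ occurring in these mixtures satisfy $p\ge\alpha p'$. Then, with $\ell$ allowed to be any positive integer,
$$\sum_i\mathbb E_P\,\mathrm{KL}\big(P(\cdot|z_{-i})\,\|\,P'(\cdot|z_{-i})\big)\lesssim\ell^{5/2}\left(\sqrt N\,\mathrm{KL}(P\|P')+N^2e^{-\ell/2}\right).$$

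For general distributions the best factor is $N$, as a parity shows. Noise in each coordinate lowers it to about $\sqrt N$, however many components the mixtures have.

*Proof sketch.* Resample each token with probability $\eta$. The main term on the left is the derivative at zero of a function of $\eta$ whose values are controlled by data processing. On an interval of length about $1/\sqrt N$, this function is close to a polynomial of degree $\ell$. Markov's polynomial inequality then bounds the derivative.

Write $q_{f,a}=kp_f(a|\cdot)$, and define the local error $d(f)=\max_a\|q_{f,a}-q_{f^*,a}\|_{L^2(\nu)}$.

**Theorem 3.4 (Risk via violation).** For every constraint and every $f\in\mathcal F$,
$$R(g_f)-R(g_{f^*})\lesssim d(f)^2+\Lambda\left(\frac{V(f)-V(f^*)}{\sqrt N}+\frac1{n+u}\right).$$

The first term is also present without a constraint. The constraint enters only through the violation, which can be estimated without labels.

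## 4 Inference with Constraints

In this section $m=0$. Without a constraint, the ERM has excess risk $O(\log K/n)$.

### 4.1 Post-training Constrained Inference

**Theorem 4.1 (Cost of a constraint).** For every constraint,
$$\mathbb E\,R(g_{\hat f_0})-R(g_{f^*})\lesssim\Lambda\frac{\sqrt N\log K}{n}.$$

A direct comparison of the two joint distributions gives $N\log K/n$. That is of order $\log K/m_L$, so it gains nothing from larger examples. By Theorem 5.2, the factor $\sqrt N$ cannot be improved when $n\ge N$. These statements concern estimation error. The constraint may at the same time lower the optimal risk substantially.

### 4.2 On-training Constrained Inference

On-training inference selects $f$ using the cross-entropy losses of its CCM on the labeled structures.

**Proposition 4.2 (No gain from size).** For every even $N$ and every $m_L$, there is a problem with $K=k=2$, $\alpha=1/3$, $\gamma=1/8$ and exactly balanced labels such that every rule selecting $f$ from these losses has expected excess risk at least $1/(8e(m_L+1))$ for some $f^*$.

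The example is simple. When the constraint already determines the labels, the constrained loss is zero and the tokens go unused.

**Comparison with existing results.** Wang et al. show that on-training inference has the better limiting cross-entropy risk. Punyakanok et al. (2005) argued, using experiments and VC-type upper bounds, that post-training inference can be better with little data. Here the limiting risks agree, and the worst-case sample complexities differ by a factor of $\tilde\Omega(\sqrt N)$.

## 5 Regularization with Constrained Inference

### 5.1 Regularization Compensates for Dependence

Besides ERVM, we consider its exponentially weighted version, which also uses the violation on the test instance:
$$\hat g(x)=\frac1{m+1}\sum_{t=0}^m\frac{\sum_fe^{-\mathcal L_t(f)-v(x,f)}g_f(x)}{\sum_fe^{-\mathcal L_t(f)-v(x,f)}}.$$
This is a progressive mixture in the sense of Barron (1987). As a mixture of CCMs, it respects a hard constraint.

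**Theorem 5.1 (Error bound).** For every constraint,
$$\mathbb E\,R(\hat g)-R(g_{f^*})\lesssim\frac{\log K}n+\Lambda\frac{\sqrt N\log K}{n+u}.\tag{1}$$
For $m\ge1$, ERVM followed by constrained inference satisfies
$$\mathbb E\,R(g_{\hat f_m})-R(g_{f^*})\lesssim\frac{\log K}n+\Lambda\left(\ell+\frac{N\log K}n\right)\frac{\sqrt N\log K}u.\tag{2}$$

Once $u\ge\Lambda\sqrt N\,n$, bound (1) is the rate for independent labels. Plain ERVM does the same, with one more logarithm, when $n\ge N\log K$. By the usual plug-in inequality, choosing the most probable label at each position gives the square roots of these bounds for $R_H$.

### 5.2 A Matching Lower Bound

**Theorem 5.2 (Optimality).** There are absolute constants $c>0$ and $N_0$ with the following property. For all $N\ge N_0$, $K\ge2$, $n\ge1$ and $m\ge0$, there are a noise-free constraint and a class of at most $K$ classifiers, satisfying both assumptions with $k=2$, $\alpha=1/3$ and $\gamma=1/8$, such that every learner $\tilde g$ has
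$$\max_{f^*}\big(\mathbb E\,R(\tilde g)-R(g_{f^*})\big)\ge c\min\left\{1,\frac{\log K}n+\frac{\sqrt N\log K}{n+u}\right\}.$$
The same holds for $R_H$. The $\sqrt N$ term remains even if the $m$ instances are labeled.

*Proof sketch.* The constraint is an error-correcting code at its decoding threshold. There, one more informative token lowers the risk by order $1/\sqrt N$. Each classifier assigns meanings to about $\log K$ rare words. A test instance contains about $N\log K/(n+u)$ words that appear nowhere else, and only the true classifier can use them.

### 5.3 Misspecified Models

We now drop Assumption 2.2. The labels may have any distribution, the constraint may have any noise rate, and $\mathcal F$ need not describe $Q$.

**Theorem 5.3 (Agnostic error bound).** Fix $\mathcal F,C,\mu,\alpha,\gamma$ and put $\kappa=\Lambda\log K\,(1/n+\sqrt N/u)$. There are learners $\tilde g,\tilde g_H$ such that, for every distribution satisfying Assumption 2.1,
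$$\mathbb E\,R(\tilde g)-\min_fR(g_f)\lesssim\sqrt{\frac{\log K}n}+\kappa,\qquad\mathbb E\,R_H(\tilde g_H)-\min_fR_H(g_f)\lesssim\sqrt\kappa.$$
This remains true if each of the $K$ models replaces $-\mu v_C$ by its own arbitrary score on $(w,y)$.

The last sentence covers transition scores and a choice among constraints. Infinite classes can be handled by a net, since changing $f$ by $\epsilon/N$ in supremum norm changes each CCM probability by a factor of at most $e^{2\epsilon}$.

**Comparison with existing results.** Given $m_L$ balanced labeled structures, treat $\lfloor m_L/2\rfloor$ of them as unlabeled. The squared-risk bound becomes
$$\sqrt{\frac{\log K}{m_LN}}+\Lambda\frac{\log K}{m_L\sqrt N}.$$
For $m_L\ge\log K$, this has the $1/\sqrt{m_LN}$ decay of London et al. (2016), up to logarithms, with no dependency matrix or stability constant. For smaller $m_L$ the second term dominates, and Theorem 5.2 shows that it is necessary. A single labeled example gives vanishing excess risk whenever $\Lambda\log K=o(\sqrt N)$.

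The hypotheses are not nested: London et al. do not need Assumption 2.1, and they bound the generalization gap uniformly. Some condition on the inputs is unavoidable here. With uninformative tokens and a constraint that makes all labels equal, a structure is a single classification example.

## 6 Related Works

**Generalization in structured prediction.** Factor graph bounds (Cortes et al., 2016) permit arbitrary dependence and treat each structure as one sample. Bounds that benefit from large examples control dependence through mixing, locality or transport coefficients (London et al., 2016; Ciliberto et al., 2019; Mustafa et al., 2021; Boll & Schnörr, 2023), or through Dobrushin's condition (Dagan et al., 2019). Galanis et al. (2023) study one-sample parameter estimation for particular hard constraints. We know of no earlier minimax rate for learning a local classifier under an arbitrary constraint.

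**Semi-supervised learning.** Combining conditional independence with a weak classifier goes back to Blum & Mitchell (1998). Daumé (2008) applied this idea to constraints between tasks.

**Denoising.** Recovering a label's conditional law by inverting the noise channel is the idea behind the denoiser of Weissman et al. (2005), and we use it. Ordentlich (2020) obtains vanishing regret against two arbitrary denoisers on a known binary symmetric channel. This is the closest precedent for Theorem 5.3, in which the channel is unknown and training examples are available. Denoising under channel uncertainty is studied by Gemelos et al. (2005) and Frey et al. (2026).

**Proof techniques.** Relating estimation error to a derivative of information follows area theorems in coding (Ashikhmin et al., 2004) and Verdú (2010). Jiang & Zhang (2009) bound Gaussian empirical Bayes regret by a distance between marginals, and Chen & Wu (2026) sharpen this by polynomial approximation. Theorem 3.3 is a high-dimensional relative of those bounds. The $\sqrt N$ width of a decoding threshold is classical (Wolfowitz, 1957; Strassen, 1962). Our likelihood estimates are standard (Wong & Shen, 1995).

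## 7 Conclusion and Future Works

Under noisy local evidence, the dependence created by a constraint costs a factor of $\sqrt N$ in estimation error. Regularization allows this cost to be paid with unlabeled data.

The well-specified squared-risk rate is tight up to $\Lambda$. For Hamming risk, our upper bound is the square root of our lower bound, so the exact dependence on accuracy remains open. We make no claim of computational efficiency. Evaluating the violation can be hard, and the agnostic learner solves an exponentially large convex program. Another open direction is to allow weak dependence among the tokens given the labels.

# Appendix

## A Proofs from Section 3

### A.1 Proof of Proposition 3.2

Under $f$, the probability of $(y,z)$ given $w$ is
$$\mathbb P_f(y|x)e^{-\mu v_C(w,y)}\cdot\frac{\prod_ik\nu(z_i)}{\sum_{y'}e^{-\mu v_C(w,y')}}.$$
The fraction depends on neither $f$ nor $y$. So the posterior is the CCM, and $P_f^w(z)$ is this fraction times $e^{-v(x,f)}$. A labeled token has likelihood $k\nu(z)p_f(a|z)$. All three claims follow. ∎

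### A.2 Proof of Theorem 3.3

We prove a more general statement, needed for Theorem 5.3. Consider a finite mixture $P=\sum_\omega\lambda_\omega\bigotimes_ip_{\omega,i}$ in which each component has a reference distribution $\nu_\omega$ with $p_{\omega,i}\ge\alpha\nu_\omega$. Obtain $P^{(i)}$ by replacing the $i$th factor of each component by $\nu_\omega$. Obtain $P_\eta$ by replacing every factor by $(1-\eta)p_{\omega,i}+\eta\nu_\omega$. Both are absolutely continuous with respect to $P$.

**Lemma A.1.** Let $P\ll P'$ be two such mixtures. Put $h=\log(P/P')$, $D=\mathrm{KL}(P\|P')$ and $D^*=\sup_{0\le\eta\le N^{-1/2}}\mathrm{KL}(P_\eta\|P'_\eta)$. For every integer $\ell\ge1$,
$$\sum_i\big[D-\mathrm{KL}(P^{(i)}\|P'^{(i)})\big]\lesssim\ell^{5/2}\left(\sqrt N D^*+Ne^{-\ell/2}(1+\|h\|_{L^2(P)})\right).$$

*Proof.* **Step 1. Concentration within a component.** Under component $\omega$, the variables $\xi_i=\nu_\omega(z_i)/p_{\omega,i}(z_i)-1$ are independent, have mean zero, and lie in $[-1,1/\alpha-1]$. Put $X=\sum_i\xi_i$ and $\sigma=\sqrt N/\alpha$. Hoeffding's lemma gives
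$$\mathbb Ee^{tX}\le e^{t^2\sigma^2/8}.\tag{3}$$
Taking $t=\sqrt2G/\sigma$ for a standard Gaussian $G$ and averaging yields $\mathbb Ee^{X^2/\sigma^2}\le\sqrt2$.

Let $\dot P=\sum_i(P^{(i)}-P)$. Then $s:=\dot P/P=\mathbb E[X|z]$, so
$$|s|\le N/\alpha,\qquad\mathbb E_Pe^{s^2/\sigma^2}\le\sqrt2.\tag{4}$$
The same holds for $s'=\dot P'/P'$ under $P'$.

**Step 2. Reduction to a bounded test function.** Put $r=P/P'$, and let $\chi$ be $h$ clipped to $[-1,1]$. For distributions $A\ll P$ and $B\ll P'$, the inequality $\log t\le t-1$ gives
$$\mathrm{KL}(A\|B)\ge\mathbb E_Ah-\mathbb E_B(r-1),$$
with equality at $(P,P')$. The left side of the lemma is therefore at most
$$-\sum_z\chi(\dot P-\dot P')+\mathbb E_P|(h-\chi)s|+\mathbb E_{P'}|(r-1-\chi)s'|.\tag{5}$$
We have $D=\mathbb E_{P'}[r\log r-r+1]$ and
$$(1+r)\chi^2+r|h-\chi|+|r-1-\chi|\sqrt{1+h_+}\lesssim r\log r-r+1.\tag{6}$$
Indeed, the ratio of the two sides is continuous for $r\ne1$ and stays bounded as $r\to0,1,\infty$.

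Split the second term of (5) according to whether $|s|\le\sigma\sqrt\ell$. By (4), (6) and Cauchy–Schwarz, it is
$$\lesssim\sigma\sqrt\ell D+Ne^{-\ell/2}\|h\|_{L^2(P)}.$$
Split the third term according to whether $|s'|\le\sigma\sqrt{\ell+h_+}$. That event contributes $\lesssim\sigma\sqrt\ell D$ by (6). Off that event,
$$|r-1-\chi|\le3e^{h_+}\le3e^{-\ell}e^{s'^2/\sigma^2},$$
so the contribution is $\lesssim Ne^{-\ell}$ by (4).

**Step 3. Two bounds on a polynomial.** The first term of (5) is $-\psi'(0)$, where $\psi(\eta)=\sum_z\chi(P_\eta-P'_\eta)$. Passing from $P$ to $P_\eta$ multiplies each component by $\prod_i(1+\eta\xi_i)$. For complex $\eta$ with $|\eta|\le1/\sigma$,
$$\mathbb E\prod_i|1+\eta\xi_i|^2=\prod_i(1+|\eta|^2\mathbb E\xi_i^2)\le e.$$
Hence $|\psi|\le2\sqrt e<4$ on this disc.

Now let $0\le\eta\le\tau:=1/(4\sigma\sqrt\ell)$. Then
$$\prod_i(1+\eta\xi_i)\le e^{\eta X}\le e+e^{-2\ell}e^{(2\ell+1)\eta X},$$
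and the last term has mean at most $e^{-\ell}$ by (3). With (6), this gives $\sum_z\chi^2(P_\eta+P'_\eta)\lesssim D+e^{-\ell}$. Apply Cauchy–Schwarz and the standard bound $\sum(A-B)^2/(A+B)\le2\,\mathrm{KL}(A\|B)$. Since $D\le D^*$, we obtain
$$\max_{[0,\tau]}|\psi|\lesssim\sqrt{D^*(D+e^{-\ell})}\le D^*+e^{-\ell}.$$

**Step 4. Bounding the derivative.** By Cauchy's estimate, the $j$th Taylor coefficient of $\psi$ has modulus at most $4\sigma^j$. Its Taylor polynomial of degree $\ell$ therefore differs from it by at most $2\cdot4^{-\ell}$ on $[0,\tau]$. Markov's polynomial inequality states that a real polynomial $p$ of degree at most $\ell$ satisfies $|p'(0)|\le(2\ell^2/\tau)\max_{[0,\tau]}|p|$. Thus
$$|\psi'(0)|\lesssim\sigma\ell^{5/2}(D^*+e^{-\ell}).$$
Substituting the three bounds into (5) proves the lemma. ∎

For Theorem 3.3, use one fixed factor as the reference distribution of all components in both mixtures. By the chain rule, the $i$th term in the lemma is the $i$th term in the theorem. A common Markov kernel maps $(P,P')$ to $(P_\eta,P'_\eta)$, so $D^*=D$. Finally, $|h|\le N\log(1/\alpha)$. ∎

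### A.3 Proof of Theorem 3.4

For a distribution $W$ on $\mathcal F$, consider the model that draws $f\sim W$ and then generates an example from $f$. In this model, let $P_W^w$ be the law of $z$ given $w$, let $g_W(x)$ be the posterior marginals of $y$, and let $W^i$ be the posterior of $f$ given $(w,z_{-i})$. Theorem 3.4 is the point-mass case of the next lemma.

**Lemma A.2.** With expectations under $f^*$,
$$R(g_W)-R(g_{f^*})\lesssim\frac1N\sum_i\mathbb E\sum_fW^i(f)d(f)^2+\Lambda\left(\frac{\mathbb E_w\mathrm{KL}(P_{f^*}^w\|P_W^w)}{\sqrt N}+\frac1{n+u}\right).$$

*Proof.* All $q_{f,a}$ take values in $[\alpha,1/\alpha]$. Write $q_a=q_{f^*,a}$ and condition on $(w,z_{-i})$. Let $c_f$ be the conditional law of $y_i$ under $f$, and put
$$c=c_{f^*},\qquad c'=\sum_fW^i(f)c_f,\qquad\delta_i=\sum_fW^i(f)d(f)^2.$$
With respect to $\nu$, the true and modeled conditional densities of $(y_i,z_i)$ are
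$$J_a=c_aq_a,\qquad J'_a=c'_aq_a+E_a,\quad\text{where } E_a=\sum_fW^i(f)c_{f,a}(q_{f,a}-q_a).$$
Jensen's inequality gives $\|\sum_a|E_a|\|^2_{L^2(\nu)}\le\delta_i$.

Let $D_i$ be the KL divergence from the true to the modeled conditional law of $z_i$. Assumption 2.1(c), data processing and Pinsker's inequality give
$$\gamma\|c-c'\|_1\le\Big\|\sum_a(c_a-c'_a)q_a\Big\|_{L^1(\nu)}\le\sqrt{2D_i}+\sqrt{\delta_i}.$$
Consequently $\|\sum_a|J_a-J'_a|\|^2_{L^2(\nu)}\lesssim D_i+\delta_i$.

Given $z_i$ as well, the two posteriors of $y_i$ differ in $\ell^1$ norm by at most $2\sum_a|J_a-J'_a|/\sum_aJ_a$. Since $\sum_aJ_a\ge\alpha$, their mean squared distance is $\lesssim D_i+\delta_i$.

As $g_{f^*}$ is the Bayes predictor, the excess risk equals $\frac1{2N}\sum_i\mathbb E\|g_{W,i}-g_{f^*,i}\|_2^2$. Bound $\sum_i\mathbb ED_i$ by Theorem 3.3 with ratio $\alpha^2$, and use $Ne^{-\ell/2}\le1/(n+u)$. ∎

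## B Proofs from Section 4

### B.1 Proof of Theorem 4.1

We record two estimates for general $m$. First, $\chi^2(Q_a\|Q_{f,a})\le d(f)^2/\alpha$. All models share the law of $y$ given $w$, so data processing gives
$$\sum_z\frac{P_{f^*}^w(z)^2}{P_f^w(z)}\le e^{Nd(f)^2/\alpha},\qquad\text{and hence}\qquad\mathrm{KL}(P_{f^*}^w\|P_f^w)\le\frac{Nd(f)^2}\alpha.\tag{7}$$

Second, $\sum_z\sqrt{Q_aQ_{f,a}}\le\exp(-\frac\alpha8\|q_{f,a}-q_a\|_{L^2(\nu)}^2)$. Put $H^2(f)=\mathbb E_w\sum_z(\sqrt{P_{f^*}^w}-\sqrt{P_f^w})^2$. The likelihood ratio $\mathrm{LR}_f$ of $f$ to $f^*$ on the training data satisfies
$$\mathbb E\sqrt{\mathrm{LR}_f}\le e^{-U(f)},\qquad U(f):=\frac{\alpha n}8d(f)^2+\frac m2H^2(f).\tag{8}$$
The likelihood ratio of $\hat f_m$ is at least one. Markov's inequality and a union bound give $\mathbb P(U(\hat f_m)>\log K+t)\le e^{-t}$. Therefore
$$\mathbb EU(\hat f_m)\lesssim\log K,\qquad\mathbb EU(\hat f_m)^2\lesssim\log^2K.\tag{9}$$

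In particular, $\mathbb Ed(\hat f_0)^2\lesssim\log K/n$. Combining this with (7) and Theorem 3.4 proves the theorem. When $C=\mathcal Y$, we have $z_i\sim\nu$ and $g_{f,i}=p_f(\cdot|z_i)$, so the excess risk is at most $d(f)^2$. This gives the unconstrained rate quoted in Section 4. ∎

### B.2 Proof of Proposition 4.2

Let $\mathcal A=\mathcal Z=\{\pm1\}$, $\mu=\infty$, and $p_\theta(a|z)=(1+\theta az/2)/2$ for $\theta=\pm1$, with $\nu$ uniform. Fix a balanced word $y^0$. Context 1 has probability $1/(m_L+1)$ and $C(1)=\{y^0,-y^0\}$. The other context has $C(0)=\{y^0\}$.

With probability at least $1/e$, all training contexts are 0 and all constrained losses vanish. For one value of $\theta$, the rule then selects the wrong model with probability at least $1/2$.

In context 1, let $\pi$ be the true posterior probability of $y^0$. The wrong model assigns $1-\pi$, so its conditional excess risk is $\mathbb E(2\pi-1)^2$. By Jensen's inequality this is at least $1/4$, its value when only one token is observed. Multiplying the four factors gives the claim. ∎

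## C Proofs from Section 5

### C.1 Proof of Theorem 5.1

**Bound (1).** Put $W_t\propto e^{-\mathcal L_t}$. By Proposition 3.2, $W_t$ is the posterior under a uniform prior, and $\hat g$ is the average of the $g_{W_t}$. By convexity it suffices to average Lemma A.2 over $t$.

Each of $W_t(f)$ and $W_t^i(f)$ is at most $\min\{1,\mathrm{LR}\}\le\sqrt{\mathrm{LR}}$, where $\mathrm{LR}$ is the likelihood ratio of $f$ to $f^*$ on the data conditioned upon. These data consist of $S_L$ and observations independent of it. As in (8), each weight therefore has mean at most $e^{-\alpha nd(f)^2/8}$. So the expected weight of $\{f:\alpha nd(f)^2/8>\log K+s\}$ is at most $e^{-s}$. Integrating over $s$ gives
$$\mathbb E\sum_fW_t(f)d(f)^2+\mathbb E\sum_fW_t^i(f)d(f)^2\lesssim\frac{\log K}n.$$

Let $D_t=\mathbb E\,\mathrm{KL}(P_{f^*}^w\|P_{W_t}^w)$. Convexity and (7) give $D_t\lesssim N\log K/n$. Also, defining $W_{m+1}$ with one more instance, Bayes' rule telescopes:
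$$\sum_{t=0}^mD_t=\mathbb E\log\frac{W_{m+1}(f^*)}{W_0(f^*)}\le\log\mathbb E\frac1{W_0(f^*)}=\log K.$$
The average of $D_t$ is thus $\lesssim N\log K/\max\{n,u\}$, which proves (1).

**Bound (2).** Fix $f$ and $w$. Put $r=e^h=P_{f^*}^w/P_f^w$ and $b=\ell+Nd(f)^2/\alpha$. We have
$$r\log r-r+1\lesssim(1+h_+)(\sqrt r-1)^2\le(1+b)(\sqrt r-1)^2+r(h-b)_+.$$
By (7), the last term has mean at most $\mathbb E_{P_{f^*}^w}e^{h-b}\le e^{-\ell}$ under $P_f^w$. Hence
$$V(f)-V(f^*)\lesssim(\ell+Nd(f)^2)H^2(f)+e^{-\ell}.$$
By (9), $\mathbb EH^2(\hat f_m)\lesssim\log K/m$ and $\mathbb E[d(\hat f_m)^2H^2(\hat f_m)]\lesssim\log^2K/(nm)$. Apply Theorem 3.4 and $1/m\le2N/u$. ∎

### C.2 Proof of Theorem 5.2

The proof applies to either risk. There is a single context, $\mathcal A=\{\pm1\}$ and $\mu=\infty$.

**Step 1. The classifiers.** A token is a pair $(j,s)$, with a word $j\in\{\bot,0,1,\dots,b\}$ and a sign $s=\pm1$. Each *rare* word $1,\dots,b$ has probability $1/M$, where $b$ and $M\ge2b$ are chosen below. The words $\bot$ and $0$ share the remaining probability equally. Let $\nu$ combine this law with a uniform sign.

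Set $\theta_\bot=0$ and $\theta_0=1$. For $\theta\in\{\pm1\}^b$, define
$$p_\theta(a|j,s)=(1+\theta_jas/2)/2.$$
Words are then independent of labels. For $j\ne\bot$, the sign $\theta_js$ is a *noisy copy* of the label, correct with probability $3/4$. Both assumptions hold with $\alpha=1/3$. We may take $\gamma=1/8$ because the true classifier has diagonal confusion entries at least $1/2+1/16$.

We draw $\theta$ uniformly and bound the average excess risk.

**Step 2. The constraint.** For $y$ uniform on a set $C$, let $B(r)$ be the Bayes risk given noisy copies at a uniformly random known set of $r$ positions. It is nonincreasing in $r$. Put $r_\pm=\lfloor N/2\rfloor\pm\lceil150\sqrt N\rceil$. We claim that for large $N$ some $C$ satisfies
$$B(r_-)\ge0.09,\qquad B(r_+)\le0.02.\tag{10}$$

Let $h_2$ be the binary entropy and $I_0=1-h_2(1/4)\in(0.188,0.189)$. Draw $2^{\lceil NI_0/2\rceil}$ independent uniform codewords. Since $1-h_2(1/5)>0.27$, a union bound shows that all pairwise distances exceed $N/5$ with probability $1-o(1)$.

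For noisy copies $s_i$ at $r$ positions, put $\iota(y)=\sum_i\log_2(1+y_is_i/2)$. For the true codeword, $\iota$ has mean $rI_0$ and variance at most $N$. It is thus within $10\sqrt N$ of its mean with probability at least $0.99$. For an independent codeword, $\mathbb E2^\iota=1$.

At $r=r_+$, output any codeword with $\iota\ge r_+I_0-10\sqrt N$. Averaged over the code, the error probability is at most
$$0.01+2^{\lceil NI_0/2\rceil-r_+I_0+10\sqrt N}=0.01+o(1).$$
Fix a code with minimum distance above $N/5$ and error probability at most $0.02$. This gives the second inequality in (10).

At $r=r_-$, the probability of an observation given $y$ is $2^{\iota(y)-r}$. Splitting at $\iota=r_-I_0+10\sqrt N$ shows that any randomized decoder succeeds with probability at most
$$0.01+|C|^{-1}2^{r_-I_0+10\sqrt N}\le0.02.$$
Apply this to a posterior sample $y'$. The Bayes squared risk equals $\mathbb E\,\mathrm{dist}(y,y')/(2N)\ge0.98/10$, and the Bayes Hamming risk is no smaller. This proves (10).

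**Step 3. The $\sqrt N$ term.** Let $M=2n+u$, the total number of tokens, and let
$$b=\min\{\lfloor\log_2K\rfloor,\lfloor M/(4\sqrt N)\rfloor\}\ge1.$$
Call a test token *fresh* if its word is rare and occurs only once among all $M$ tokens. In the test instance, let $G_0$, $G$ and $F$ count the tokens with word 0, the rare tokens and the fresh tokens.

Reveal to the learner all training labels and every $\theta_j$ except those of fresh tokens. The sign of a fresh token is multiplied by a uniform sign used nowhere else, so it carries no information. The word pattern is independent of $y$ and invariant in law under permutations of the test positions. The learner's average risk is therefore at least $\mathbb EB(G_0+G-F)$, while the Bayes risk given $\theta$ is $\mathbb EB(G_0+G)$.

For squared risk, the latter is the risk of $g_{f^*}$. For Hamming risk, the comparator in the statement is understood as the Bayes rule, which picks the most probable label of each marginal of $g_{f^*}$. Step 5 treats the marginals themselves.

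Condition on the positions and words of all rare tokens. Then $G_0\sim\mathrm{Bin}(N-G,1/2)$. If $G\le\sqrt N$, Stirling's formula shows that $G_0+G$ takes each integer value in $[r_-,r_++\sqrt N]$ with probability at least $c_1/\sqrt N$, for an absolute $c_1>0$. By monotonicity, telescoping and (10), the conditional excess risk is at least
$$\frac{c_1}{\sqrt N}\sum_{r=r_-+1}^{r_++F-1}\big(B(r-F)-B(r)\big)\ge\frac{0.07c_1F}{\sqrt N}.$$
If $G>\sqrt N$, it is nonnegative.

A given test token is fresh with probability $(b/M)(1-1/M)^{M-1}\ge b/(eM)$. Given this event, $G$ has mean at most $1+\sqrt N/4\le\sqrt N/2$, so $G\le\sqrt N$ with probability at least $1/2$. Thus $\mathbb E[F\,\mathbb 1\{G\le\sqrt N\}]\ge Nb/(2eM)$. The excess risk is
$$\gtrsim\frac{\sqrt N\,b}M\gtrsim\min\left\{1,\frac{\sqrt N\log K}{n+u}\right\}.$$

**Step 4. The labeled term.** Take instead $C=\mathcal Y$, $M=2n$ and $b=\min\{\lfloor\log_2K\rfloor,n\}$. All unlabeled and test tokens are now independent draws from $\nu$, whatever $\theta$ is. A test token has a rare word absent from $S_L$ with probability $(b/M)(1-1/M)^M\ge b/(8n)$. The learner's posterior for its label is then uniform, while the posterior given $\theta$ puts mass $3/4$ on one label. The conditional excess is $1/16$ in squared risk and $1/4$ in Hamming risk.

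This gives $\gtrsim\min\{1,\log K/n\}$. Choose whichever of the two constructions gives the larger bound.

**Step 5. Hamming risk against the marginals.** Theorem 5.3 compares with $R_H(g_f)$ itself, so we check that its sample size for constant accuracy is necessary for that comparator too. Suppose $\log_2K\ge b:=\lceil2000M/\sqrt N\rceil$, where $M=2n+u$, and use the construction of Step 3 with this $b$. The mean of $G$ is $(2000+o(1))\sqrt N$.

Choose the code as in Step 2, with $N/2$ replaced by $N/2+800\sqrt N$ in its size and in $r_\pm$. The binomial variable $G_0+G$ has mean $N/2+(1000+o(1))\sqrt N$. By Chebyshev's inequality it exceeds $r_+$ with probability at least $0.999$. Hence $R_H(g_{f^*})=2R(g_{f^*})\le0.042$.

On the other hand, $\mathbb EF\ge700\sqrt N$. Given the test words, the events that distinct rare words are absent from the training data are pairwise negatively correlated. The number of rare words occurring once in the test instance has variance $O(\sqrt N)$ by the Efron–Stein inequality. So $\mathrm{Var}(F)=O(\sqrt N)$, and $G_0+G-F\le r_-$ with probability at least $0.99$ for large $N$. The learner's average Hamming risk is thus at least $0.089$, which leaves a constant excess. ∎

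### C.3 Proof of Theorem 5.3

The claim is trivial for $n=1$. After halving $n$, we may assume that the learner has a sample $S$ of $n$ tokens per label and further tokens $\zeta_1,\dots,\zeta_n\sim Q_{a_0}$, for a fixed label $a_0$. For the analysis only, extend the $\zeta_j$ to an infinite independent sequence. Put $T=m+1$.

**Step 1. A class of local rules.** Whatever the score on $(w,y)$, we can write
$$g_{f,i}(x)=\phi_{f,o}(z_i),\qquad\phi_{f,o}(z)(a)\propto o_ap_f(a|z),$$
where the probability vector $o$ depends only on $(f,i,w,z_{-i})$. Let $\Phi$ be the convex hull of all $\phi_{f,o}$. It is compact and contains every $p_f$.

Let $\rho(\phi,a)$ be the expected one-coordinate loss of $\phi(z)$ on label $a$, and let $M_a\phi$ be the mean of $\phi(z)$, both for $z\sim Q_a$. Let $\hat\rho$ and $\hat M_a$ be their estimates from $S$. Extend $\rho$ and $\hat\rho$ linearly to distributions on labels, and put
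$$\varepsilon=\max_a\sup_{\phi\in\Phi}\max\big\{|\hat\rho(\phi,a)-\rho(\phi,a)|,\ \|\hat M_a\phi-M_a\phi\|_1\big\}\le2.$$

For fixed $f$ and $a$, the condition $\phi_{f,o}(z)(a)>t$ is a linear inequality in $o$, so these functions have pseudo-dimension at most $k$. Their union over $f$ has pseudo-dimension $\lesssim\log K$ by Sauer's lemma. A $[0,1]$-valued class of pseudo-dimension $D$ has Rademacher complexity $O(\sqrt{D/n})$, and so does its convex hull. Both losses are sums of at most $k$ Lipschitz functions of single coordinates. Symmetrization and contraction give
$$\mathbb E\varepsilon\lesssim\sqrt{\log K/n}.\tag{11}$$

**Step 2. Reduction to a Bayesian problem.** Fix contexts $w^1,\dots,w^T$. An adversary chooses $\omega=(f,Q,y^1,\dots,y^T)$, with $Q$ satisfying Assumption 2.1, and all tokens are drawn accordingly. The learner predicts each $y^t$ from $S,\zeta_{\le n},z^1,\dots,z^t$. Its regret is its expected average loss minus that of $g_f$.

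The learner's strategies form a compact convex subset of a Euclidean space, and regret is continuous and convex in the strategy. Suppose every finitely supported prior on $\omega$ admits a strategy with average regret at most $\beta$. By the minimax theorem, every finite set of $\omega$ admits a strategy with regret at most $\beta$ on each member. By compactness, one strategy works for all $\omega$.

Given such a strategy for each context sequence, insert the test instance at position $t$ among the unlabeled instances, take the prediction for that position, and average over $t$. For every $t$ the resulting sequence is i.i.d. By convexity, and by conditioning on the contexts and labels, the expected excess risk against each $g_f$ is at most $\beta$.

It remains to treat a fixed finitely supported prior. From now on $f$ is random.

**Step 3. One token says little about $f$.** For $1\le t\le T$ and $j\ge0$, put $\mathcal H=(S,\zeta_{\le j},z^{<t})$ and
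$$A_{t,j}=I(f;z^t\mid\mathcal H),\qquad B_{t,j}=I(f;\zeta_{j+1}\mid\mathcal H,z^t).$$
The chain rule gives $\sum_tA_{t,j}\le\log K$ and $\sum_{j\ge0}B_{t,j}\le\log K$.

Let $P$ and $P'$ be the laws of $z^t$ given $(\mathcal H,f)$ and given $\mathcal H$. They are mixtures as in Lemma A.1, with $\nu_\omega=Q_{a_0}$. The laws $P^{(i)}$ and $P'^{(i)}$ arise by substituting $\zeta_{j+1}$ for $z_i^t$. So with $\mathcal I=(\mathcal H,\zeta_{j+1},z_{-i}^t)$,
$$I(f;z_i^t\mid\mathcal I)=B_{t,j}+\mathbb E\big[\mathrm{KL}(P\|P')-\mathrm{KL}(P^{(i)}\|P'^{(i)})\big].$$

Likewise, $P_\eta$ and $P'_\eta$ arise by substituting $\zeta_{j+1},\zeta_{j+2},\dots$ at a random set of $\mathrm{Bin}(N,\eta)$ positions. The divergence between the two conditional laws of $(z^t,\zeta_{j+1},\dots,\zeta_{j+r})$ is nondecreasing in $r$. Convexity and data processing therefore give
$$\mathbb ED^*\le A_{t,j}+\mathbb E\sum_{l=0}^{G-1}B_{t,j+l},\qquad G\sim\mathrm{Bin}(N,N^{-1/2}).$$
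The average of this bound over $t$ and $0\le j<n$ is at most $\log K/T+\sqrt N\log K/n$.

Finally, $h=\log\mathbb P(f|\mathcal H,z^t)-\log\mathbb P(f|\mathcal H)$. The posterior probability of the realized $f$ is below $e^{-s}/K$ with probability at most $e^{-s}$, so $\mathbb Eh^2\lesssim\log^2K$. Lemma A.1 now yields
$$\frac1{TnN}\sum_{t=1}^T\sum_{j=0}^{n-1}\sum_{i=1}^NI(f;z_i^t\mid\mathcal I)\lesssim\kappa.\tag{12}$$

**Step 4. From tokens to labels.** Fix $t,j,i$. Let $c$ and $\bar c$ be the laws of $y_i^t$ given $(\mathcal I,f)$ and given $\mathcal I$. Let $\Delta$ be the $\ell^1$ distance between the corresponding laws of $z_i^t$. Pinsker's inequality gives $\mathbb E\Delta^2\le2I(f;z_i^t|\mathcal I)$.

Given $(\omega,\mathcal I)$, the token $z_i^t$ has law $Q_{y_i^t}$. So for every $\phi\in\Phi$, the vector $\sum_ac_a\hat M_a\phi$ is within $\mathbb E[\varepsilon|\mathcal I,f]$ of $\mathbb E[\phi(z_i^t)|\mathcal I,f]$ in $\ell^1$ norm. The analogous statement holds for $\bar c$. Subtract the two, and take $\phi$ to be the weak classifier of the realized $Q$:
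$$\gamma\|c-\bar c\|_1\le\Delta+\mathbb E[\varepsilon|\mathcal I,f]+\mathbb E[\varepsilon|\mathcal I]+2\varepsilon.\tag{13}$$

**Step 5. The prediction.** The learner chooses $\hat\phi\in\arg\min_{\Phi}\hat\rho(\cdot,\bar c)$, computes $\hat\phi(z_i^t)$, and averages these predictions over $j<n$. By convexity it suffices to bound the regret for each $j$ and average.

Let $\phi$ be the local rule of $g_{f,i}$. Both $\phi$ and $\hat\phi$ are determined by $(\mathcal I,f)$, so the regret at this coordinate is
$$\mathbb E[\rho(\hat\phi,y_i^t)-\rho(\phi,y_i^t)]\le\mathbb E[\hat\rho(\hat\phi,c)-\hat\rho(\phi,c)]+2\mathbb E\varepsilon.\tag{14}$$
For Hamming loss, the bracket on the right is at most $\|c-\bar c\|_1$. Equations (11)–(13) then give average regret $\lesssim\sqrt\kappa$.

For squared loss, put $\delta^2=\mathbb E_{z\sim Q_{a_0}}\|\hat\phi(z)-\phi(z)\|_2^2$, and recall that $\alpha Q_{a_0}\le Q_a\le Q_{a_0}/\alpha$. The rule $\hat\phi$ minimizes $\rho(\cdot,\bar c)$ over $\Phi$ to within $2\varepsilon$. Comparing it with $(\hat\phi+\phi)/2\in\Phi$ gives
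$$\rho(\hat\phi,\bar c)-\rho(\phi,\bar c)\le4\varepsilon-\alpha\delta^2/4.$$
Moreover, $|\rho(\hat\phi,a)-\rho(\phi,a)|\le\sqrt{2/\alpha}\,\delta$ for every $a$. The bracket on the right of (14) is therefore at most
$$6\varepsilon-\frac{\alpha\delta^2}4+\sqrt{\frac2\alpha}\,\delta\|c-\bar c\|_1\le6\varepsilon+\frac2{\alpha^2}\|c-\bar c\|_1^2.$$
Square (13), use $\varepsilon^2\le2\varepsilon$, and apply (11) and (12). The average regret is $\lesssim\sqrt{\log K/n}+\kappa$, and Step 2 completes the proof. ∎
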